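\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,tcolorbox}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator*{\Argmin}{Argmin}

\title{Accelerated gradient descent: A sharp bound\\ for heuristic restarts on separable functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Moursi, Pavlovic and Vavasis proved that accelerated gradient descent with the gradient restart heuristic keeps its $\mathcal{O}(1/k^2)$ rate on smooth convex functions of one variable. We prove this rate, in every dimension $n$, for all smooth convex functions that are separable in some orthonormal basis. The algorithm does not know the basis and applies a single restart test to the whole vector. Our bound is $\mathcal{O}(hL\norm{x_0-x^*}^2/k^2)$, where the integer $h\le n$ measures how far the summands are from being even about the minimizer. We give a matching lower bound for every value of $h$. The upper bound also covers function value restarts and extends to separable composite problems. For $n=1$ we improve every factor of the earlier multiple restart bound and determine the exact worst case.
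\end{abstract}

\section{Introduction}
Nesterov's accelerated gradient descent (AGD) \cite{Nes} takes each gradient step from an extrapolation of the last two iterates. This momentum improves the worst-case error of gradient descent from order $1/k$ to order $1/k^2$. It also makes the iterates oscillate, and a common remedy is to \emph{restart}: the momentum is discarded and the method begins again from the current point.

Two widely used rules for deciding when to restart are due to O'Donoghue and Cand\`es \cite{OC}. One monitors the function value, and the other the angle between the gradient and the last step. Neither has a parameter. Both are hard to analyze, because the classical estimate for AGD credits only the steps taken since the last restart, and the rules may restart often. Moursi, Pavlovic and Vavasis \cite{MPV} overcame this for functions of one variable. There a gradient restart occurs when the iterates jump over the minimizer, and the jump shrinks the distance to the minimizer enough to pay for the lost momentum. For separable functions of several variables they recommend a different algorithm, which runs one copy of the method per coordinate and therefore has to know the coordinates.

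In this paper we analyze the restart rules on separable functions with one test for all coordinates. We assume throughout that
\begin{equation}\label{e:assump}
f\colon\R^n\to\R \text{ is convex and $L$-smooth},\qquad S:=\Argmin f\neq\varnothing,\qquad f^*:=\min f,
\end{equation}
where \emph{$L$-smooth} means that $\nabla f$ is Lipschitz continuous with constant $L>0$. We call $f$ \emph{separable} if there are an orthonormal basis $e_1,\dots,e_n$ and functions $f_i\colon\R\to\R$ such that
\begin{equation}\label{e:sep}
f(x)=\sum_{i=1}^n f_i(\scal{e_i}{x}).
\end{equation}
The test couples the coordinates. One coordinate that overshoots can erase the momentum of all the others, even if it carries a negligible part of the error. A single restart therefore need not pay for itself.

Our main result, Theorem~\ref{t:main}, shows that the $\mathcal{O}(1/k^2)$ rate nevertheless holds for every separable $f$, with no growth condition. The constant is proportional to an \emph{asymmetry index} $h\in\{1,\dots,n\}$, and Theorem~\ref{t:lower} shows that this dependence is optimal. Theorem~\ref{t:1d} returns to the setting of \cite{MPV} and sharpens the bounds obtained there.

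\section{Framework and Related Works}
Let $(t_k)_{k\ge0}$ be a nondecreasing sequence with
\begin{equation}\label{e:t}
t_0=1,\qquad t_k\ge\tfrac{k+2}{2},\qquad t_{k+1}^2-t_{k+1}\le t_k^2\qquad(k\ge0).
\end{equation}
This allows both $t_k=(k+2)/2$ and Nesterov's sequence, for which the last inequality is an equality. That inequality gives $t_{k+1}-t_k\le1$, so $t_k\le k+1$. Put
\[
T:=\Id-\tfrac1L\nabla f,\qquad \beta_k:=\frac{t_{k-1}-1}{t_k}\in\Big[0,\,1-\frac1{t_k}\Big]\quad(k\ge1).
\]
Starting from $y_0=x_0$, AGD computes
\begin{equation}\label{e:agd}
x_{k+1}:=T(y_k),\qquad y_{k+1}:=x_{k+1}+\beta_{k+1}(x_{k+1}-x_k).
\end{equation}
The points $z_k:=x_k+t_k(y_k-x_k)$ satisfy $z_0=x_0$ and
\begin{equation}\label{e:z}
z_{k+1}=z_k-\tfrac{t_k}{L}\nabla f(y_k),\qquad
y_k=\big(1-\tfrac1{t_k}\big)x_k+\tfrac1{t_k}z_k,\qquad
x_{k+1}=\big(1-\tfrac1{t_k}\big)x_k+\tfrac1{t_k}z_{k+1}.
\end{equation}
In particular, $x_k$ and $y_k$ are convex combinations of $z_0,\dots,z_k$. We fix any $x^*\in S$ and write
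\[
R:=\norm{x_0-x^*},\qquad H_k:=f(x_k)-f^*+\tfrac L2\norm{y_k-x_k}^2 .
\]
We use two standard results.

\begin{fact}[see {\cite[Theorem~10.16]{Beck}}]\label{f:descent}
For all $x,y\in\R^n$,
\[
f(T(y))+\tfrac L2\norm{T(y)-x}^2\le f(x)+\tfrac L2\norm{y-x}^2 .
\]
\end{fact}

\begin{fact}[see \cite{BT,CD}]\label{f:lyap}
For all $k\ge1$, the iterates \eqref{e:agd} satisfy
\[
t_{k-1}^2\big(f(x_k)-f^*\big)+\tfrac L2\norm{z_k-x^*}^2\le\tfrac L2R^2 .
\]
\end{fact}

Fact~\ref{f:descent} with $(x,y)=(x_k,y_k)$ gives the well-known energy inequality
\begin{equation}\label{e:energy}
H_{k+1}+\tfrac L2(1-\beta_{k+1}^2)\norm{x_{k+1}-x_k}^2\le H_k .
\end{equation}
By Fact~\ref{f:lyap}, all $z_k$, and hence all $x_k$ and $y_k$, lie within distance $R$ of $x^*$. Thus $\norm{y_k-x_k}\le2R/t_k$, and AGD without restarts satisfies
\begin{equation}\label{e:classical}
f(x_k)-f^*\le\frac{2LR^2}{(k+1)^2},\qquad H_k\le\frac{10LR^2}{(k+1)^2}\qquad(k\ge0).
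\end{equation}
For $t_k=(k+2)/2$ and $k\ge1$, the exact worst case of $f(x_k)-f^*$ without restarts is $2LR^2/((k+2)(k+3))$. This was conjectured by Taylor, Hendrickx and Glineur \cite{THG} and proved by Suh et al.\ \cite[Theorem~5.4]{Peppy}.

\subsection{Restarts}
The \emph{gradient test} and the \emph{function value test} of \cite{OC} are, respectively,
\begin{equation}\label{e:tests}
\scal{\nabla f(y_k)}{x_{k+1}-x_k}>0
\qquad\text{and}\qquad
f(x_{k+1})>f(x_k).
\end{equation}
We call a restart test \emph{admissible} if it can be satisfied only when
\begin{equation}\label{e:adm}
\scal{\nabla f(y_k)}{y_k-x_k}>0 .
\end{equation}
The gradient test is admissible because $y_k-x_{k+1}=\nabla f(y_k)/L$. The function value test is admissible because $f(x_{k+1})\le f(y_k)\le f(x_k)+\scal{\nabla f(y_k)}{y_k-x_k}$.

The work closest to ours is \cite{MPV}. For $n=1$ and the gradient test it gives a product bound, recalled in Remark~\ref{r:compare}, which is at most $2LR^2/(k+1)^2$. We take from that paper the convention of restarting from $x_{k+1}$ rather than $x_k$, and the idea of relating restarts to crossings of the minimizer. Pavlovic's thesis \cite{Pav} also treats the proximal method in one variable.

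Giselsson and Boyd \cite{GB} obtain an $\mathcal{O}(1/k^2)$ rate for a modified scheme in which $(t_k)$ is not reset. Fercoq and Qu \cite{FQ} and Roulet and d'Aspremont \cite{RA} design restart schedules under growth conditions. Hinder and Lubin \cite{HL} analyze another adaptive rule under strong convexity. They also exhibit a separable function, built from one-sided Huber functions, on which the heuristic of \cite{OC} performs badly in experiments. Our bounds apply to that function.

For the gradient test itself, Bao, Chen, Li and Shen \cite{BCLS1} prove linear convergence on strongly convex problems. Bao, Chen, Li and Sun \cite{BCLS2} construct a strongly convex separable function on which the test is never satisfied. So in several variables an overshoot of one coordinate need not cause a restart, and our analysis has to allow many crossings between two restarts.

\section{Contributions}
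We study the following method. With the gradient test and $n=1$ it is the algorithm of \cite{MPV}.

\begin{tcolorbox}
\textbf{Algorithm 1: Restarted AGD}\\
\textbf{Input:} $x_0\in\R^n$, a sequence $(t_k)$ as in \eqref{e:t}, and an admissible test.\\
\textbf{Initialization:} $y_0:=x_0$ and $j:=0$.\\
\textbf{General step:} For $k\ge0$ compute $x_{k+1}:=T(y_k)$.\\
If the test is satisfied, restart: $j:=0$ and $y_{k+1}:=x_{k+1}$.\\
Otherwise set $j:=j+1$ and $y_{k+1}:=x_{k+1}+\beta_j(x_{k+1}-x_k)$.
\end{tcolorbox}

Let $k_0:=0$, and let $k_1<k_2<\cdots$ be the indices $k+1$ for which the test is satisfied at iteration $k$. The $l$th \emph{cycle} is the run of AGD from $u_{l-1}$ to $u_l$, where $u_l:=x_{k_l}$. Its \emph{length} is $m_l:=k_l-k_{l-1}$, and it is \emph{completed by iteration $k$} if $k_l\le k$. Since $\beta_1=0$, condition \eqref{e:adm} fails in the first two steps of a cycle, so $m_l\ge3$. At a restart, \eqref{e:energy} holds with momentum coefficient $0$. Hence $(H_k)$ is nonincreasing along the whole run.

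For separable $f$ define
\[
\varphi_i(\xi):=f(x^*+\xi e_i)-f^*,\qquad
\rho_i:=\inf\{\rho\ge1:\ \varphi_i(-\xi)\le\rho\,\varphi_i(\xi)\text{ for all }\xi\in\R\}\in[1,\infty].
\]
Each $\varphi_i$ is convex and $L$-smooth with $\varphi_i(0)=0=\min\varphi_i$, and $f(x)-f^*=\sum_i\varphi_i(\scal{e_i}{x-x^*})$. The \emph{asymmetry index} of $(\rho_1,\dots,\rho_n)$, and of $f$ at $x^*$, is
\begin{equation}\label{e:h}
h:=\text{the least integer $q\ge1$ such that at most $q$ of the numbers $\rho_i$ exceed $q$.}
\end{equation}

\begin{remark}
We always have $h\le n$. If all but $d$ of the $\varphi_i$ are even, then $h\le\max\{1,d\}$. For instance, $h=1$ in every dimension when each $\varphi_i$ is a Huber, pseudo-Huber, log-cosh or square loss, with arbitrary weights and scales. If $\mu_i\le\varphi_i''\le\kappa\mu_i$ for all $i$, with $\kappa\ge1$, then $h\le\lceil\kappa\rceil$, however different the $\mu_i$ are.
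\end{remark}

Dividing $f$ by $L$ changes neither the iterates nor $h$, so we state the next two propositions for $L=1$. The first describes one coordinate during one cycle.

\begin{proposition}\label{p:cycle}
Let $\varphi\colon\R\to\R$ be convex and $1$-smooth with $\varphi(0)=0=\min\varphi$. Run $m\ge3$ steps of \eqref{e:agd} on $\varphi$ from $x_0=u$, and put
\[
P:=(t_{m-1}-1)\,\varphi'(y_{m-1})\,(y_{m-1}-x_{m-1}).
\]
Say that the run \emph{crosses} if $uy_j<0$ for some $j\le m-1$. Its \emph{side} is $\sigma:=1$ if $y_{m-1}\ge0$, and $\sigma:=-1$ otherwise.
\begin{enumerate}[\rm(i)]
\item We have $\abs{x_m}\le\abs u$, $\varphi(x_m)\le\varphi(u)$ and $\sigma x_m\ge0$.
\item If the run does not cross, then $P\le-\frac{m^2}{48}\varphi'(x_m)^2$ and $\varphi(u)-\varphi(x_m)\ge\frac{m^2}{8}\varphi'(x_m)^2$.
\item If the run crosses, then $\varphi(x_m)\le\frac23\varphi(u)$ and $u^2\le2m^2\varphi(u)$.
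\item If $P>0$, then the run crosses, and there is a number $\zeta$ with
\[
\abs{x_m}\le\zeta\le\min\Big\{\abs u,\ \tfrac{m^2}{2}\big|\varphi'(-\sigma\abs u)\big|\Big\}
\qquad\text{and}\qquad
P\le\varphi(\sigma\zeta)-\varphi(x_m).
\]
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{a:cycle}.
\end{proof}

By \eqref{e:adm}, a restart requires the numbers $P$ of the $n$ coordinates to have a positive sum. Coordinates that have not crossed oppose the restart, by (ii). We now bound how much a coordinate can contribute in favour of all later restarts that end cycles of a given size.

Let $f$ be separable and suppose that $p$ cycles have been completed. Fix an integer $m\ge1$ and put
\[
\cC:=\{l\in\{1,\dots,p\}:\ m\le m_l<2m\},\qquad s:=m^2/48 .
\]
Fix a coordinate $i$, which we omit from the notation, and write $\varphi:=\varphi_i$ and $\xi_l:=\scal{e_i}{u_l-x^*}$. During cycle $l$ this coordinate performs $m_l$ steps of AGD on $\varphi$, from $\xi_{l-1}$ to $\xi_l$. Let $P_l$ be the corresponding number $P$, and define
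\begin{equation}\label{e:ab}
a_l:=\min\Big\{\varphi(\xi_l),\ s\min_{0\le r\le l}\varphi'(\xi_r)^2\Big\},\qquad
b_l:=\begin{cases}\max\{P_l,0\}+a_l&\text{if this run crosses,}\\0&\text{otherwise.}\end{cases}
\end{equation}

\begin{proposition}\label{p:tail}
The sequence $(a_l)$ is nonincreasing, and the following hold for $0\le r\le p$.
\begin{enumerate}[\rm(i)]
\item For $l\in\cC$ we have $P_l+a_l\le b_l$ and $a_l\le2\big(\varphi(\xi_{l-1})-\varphi(\xi_l)\big)$.
\item If $\rho_i\le h$, then $\sum_{l\in\cC,\,l>r}b_l\le570\,h\,a_r$.
\item Whatever the value of $\rho_i$, for every integer $K\ge1$ there is a set $\mathcal D$ of at most $2K$ indices such that $\sum_{l\in\cC\setminus\mathcal D,\,l>r}b_l\le6\,(2/3)^K\varphi(\xi_r)$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{a:tail}.
\end{proof}

Cycles of other sizes may be interleaved with those of $\cC$ in any order. Summing Proposition~\ref{p:tail} over the coordinates shows that many restarts of comparable size force an exponential decrease of the error.

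\begin{theorem}[multiple restarts]\label{t:multi}
Let $f$ be separable with asymmetry index $h$ at $x^*$, and let $m,N\ge1$ be integers. Suppose that $N$ of the cycles of Algorithm~1 completed by iteration $k$ have length in $[m,2m)$. Then
\[
f(x_k)-f^*\le H_k\le\frac{3600\,LR^2}{Nm^2}\exp\Big(-\frac{N}{12000\,h}\Big).
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{a:main}.
\end{proof}

Our main result follows by summing over dyadic values of $m$.

\begin{theorem}[separable functions]\label{t:main}
There is an absolute constant $C$ with the following property. If $f$ satisfies \eqref{e:assump} and is separable, with asymmetry index $h$ at $x^*\in S$, then for all $k\ge0$ Algorithm~1 satisfies
\begin{equation}\label{e:main}
f(x_k)-f^*\le H_k\le\frac{C\,h\,L\norm{x_0-x^*}^2}{(k+1)^2}\le\frac{C\,n\,L\norm{x_0-x^*}^2}{(k+1)^2}.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{a:main}.
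\end{proof}

The proof gives $C=10^{10}$, a value we have not tried to optimize. Apart from this constant, the bound in terms of $h$ is the best possible, in every dimension and for all prescribed limits on the $\rho_i$.

\begin{theorem}[sharpness]\label{t:lower}
Let $(\bar\rho_1,\dots,\bar\rho_n)\in[1,\infty]^n$ have asymmetry index $h$, and let $k\ge h^2$. There are a separable convex $L$-smooth function on $\R^n$, with a unique minimizer $x^*$ and $\rho_i\le\bar\rho_i$ for all $i$, and a point $x_0\ne x^*$, such that Algorithm~1 with the gradient test satisfies
\[
f(x_k)-f^*\ge10^{-4}\,\frac{h\,L\norm{x_0-x^*}^2}{k^2}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{a:lower}.
\end{proof}

Taking all $\bar\rho_i=\infty$, we find that the worst-case error of gradient restarts on separable functions of $n$ variables is $\Theta(nLR^2/k^2)$ for $k\ge n^2$.

\begin{corollary}\label{c:littleo}
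If $f$ is separable and Algorithm~1 restarts infinitely often, then $f(x_k)-f^*=o(1/k^2)$.
\end{corollary}
\begin{proof}
The sequence $(u_l)$ is bounded and $f(u_l)\to f^*$, so $\dist(u_l,S)\to0$. Apply Theorem~\ref{t:main} to the run that starts at $u_l$, using the minimizer closest to $u_l$. This gives $\limsup_kk^2(f(x_k)-f^*)\le CnL\dist(u_l,S)^2$ for every $l$.
\end{proof}

Since the summands in Theorem~\ref{t:main} are arbitrary, the theorem also yields a bound for restarted FISTA \cite{BT}. In the next statement only $F$ needs to have a minimizer.

\begin{corollary}\label{c:fista}
Let $F=f+g$ have a minimizer $x^*$, where $f$ is convex, $L$-smooth and of the form \eqref{e:sep}, and $g(x)=\sum_ig_i(\scal{e_i}{x})$ with each $g_i$ convex, lower semicontinuous and proper. Run Algorithm~1 with $T:=\prox_{g/L}\circ(\Id-\frac1L\nabla f)$ and the test $\scal{y_k-x_{k+1}}{x_{k+1}-x_k}>0$. Then
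\[
F(x_k)-F(x^*)\le\frac{2C\,n\,L\norm{x_0-x^*}^2}{k^2}\qquad(k\ge1).
\]
If $f_i$ and $g_i$ are even about $\scal{e_i}{x^*}$ for all but $d$ indices $i$, then $n$ may be replaced by $\max\{1,d\}$.
\end{corollary}
\begin{proof}
See Appendix~\ref{a:fista}.
\end{proof}

In one variable the worst case can be found exactly. Put $\kappa_0:=1/2$ and $\kappa_j:=2/((j+2)(j+3))$ for $j\ge1$.

\begin{theorem}[one variable]\label{t:1d}
Let $n=1$, $t_k=(k+2)/2$ and $R=\dist(x_0,S)$, and use the gradient test. If exactly $p\ge0$ cycles are completed by iteration $k$ and $j:=k-k_p$, then
\begin{equation}\label{e:1d}
f(x_k)-f^*\le\kappa_j\,LR^2\prod_{l=1}^p\Big(\frac{2}{m_l+5}\Big)^2\le\kappa_k\,LR^2 .
\end{equation}
For every $k$ and $R>0$ there is a convex $L$-smooth function for which $f(x_k)-f^*=\kappa_kLR^2$.
\end{theorem}
\begin{proof}
See Appendix~\ref{a:1d}.
\end{proof}

\begin{remark}\label{r:compare}
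In our notation, the multiple restart bound of \cite{MPV} is
\[
f(x_k)-f^*\le\frac{2LR^2}{(j+1)^2}\Big(\frac2{m_1+1}\Big)^2\prod_{l=2}^p\Big(\frac{2}{m_l+2}\Big)^2 .
\]
Each factor in \eqref{e:1d} is strictly smaller than its counterpart here. Theorem~\ref{t:1d} also shows that for $n=1$ the restarted method has exactly the worst case found in \cite{THG,Peppy} for AGD without restarts.
\end{remark}

\section{Conclusion}
The $\mathcal{O}(1/k^2)$ guarantee of \cite{MPV} extends from one variable to all separable functions, without splitting the restart test by coordinates. The worst-case cost of sharing one gradient test is a factor of order $h$. Separable functions can therefore be bad for this heuristic, in the sense of \eqref{e:main}, only if many summands are strongly asymmetric about the minimizer.

The absolute constants in Theorems~\ref{t:main} and~\ref{t:lower} are far apart, and it would be useful to narrow the gap. Our upper bounds use exact separability and, as in \cite{MPV}, restart from $x_{k+1}$. They do not cover nearly separable functions or the variant of \cite{OC} that returns to $x_k$.

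\appendix

\section{One cycle in one variable}\label{a:cycle}
In all appendices we take $L=1$. The step lengths of AGD on a linear function of unit slope, and their partial sums, are
\[
v_1:=1,\qquad v_{j+1}:=\beta_jv_j+1,\qquad V_j:=v_1+\dots+v_j,\qquad V_0:=0 .
\]

\begin{lemma}\label{l:v}
For $j\ge1$,
\[
\tfrac{j+1}{4}\le\tfrac12t_{j-1}\le v_j\le j,\qquad \tfrac{j^2}{8}\le V_j\le j^2,\qquad (t_{j-1}-1)v_j\le V_j .
\]
\end{lemma}
\begin{proof}
We have $v_j\le j$ because $\beta_j\le1$. The recursion can be written as $t_jv_{j+1}=(t_{j-1}-1)v_j+t_j$. If $v_j\ge t_{j-1}/2$, then \eqref{e:t} and $t_{j-1}\le t_j$ give
\[
t_jv_{j+1}\ge\tfrac12(t_{j-1}^2-t_{j-1})+t_j\ge\tfrac12(t_j^2-t_j-t_{j-1})+t_j\ge\tfrac12t_j^2 .
\]
The first claim follows by induction, and the second by summation. The third also follows by induction, since
\[
(t_j-1)v_{j+1}=(t_{j-1}-1)v_j+t_j-v_{j+1}\le(t_{j-1}-1)v_j+v_{j+1}.\qedhere
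\]
\end{proof}

For a run of \eqref{e:agd} on a function $\varphi$ as in Proposition~\ref{p:cycle}, write $g_j:=\varphi'(y_j)$ and $w_j:=x_{j-1}-x_j$. Then
\begin{equation}\label{e:w}
w_1=g_0,\qquad x_j-y_j=\beta_jw_j,\qquad w_{j+1}=\beta_jw_j+g_j\qquad(j\ge1).
\end{equation}
The map $T=\Id-\varphi'$ is nondecreasing and $1$-Lipschitz, and it fixes $0$. Hence $x_{j+1}$ lies between $0$ and $y_j$.

\begin{lemma}\label{l:mono}
If $g_0,\dots,g_{\tau-1}\ge0$, then $x_0=y_0\ge x_1\ge y_1\ge\dots\ge x_\tau\ge y_\tau$, and
\[
\varphi'(x_j)\le g_{j-1}\le\frac{w_j}{v_j}\le\frac{x_0-x_j}{V_j}\qquad(1\le j\le\tau).
\]
\end{lemma}
\begin{proof}
By \eqref{e:w}, $w_1,\dots,w_\tau\ge0$. Together with $x_{j+1}=y_j-g_j$ this gives the ordering. Consequently $g_0\ge\dots\ge g_{\tau-1}$ and $\varphi'(x_j)\le g_{j-1}$. Moreover $w_1/v_1=g_0$ and
\[
\frac{w_{j+1}}{v_{j+1}}=\Big(1-\frac1{v_{j+1}}\Big)\frac{w_j}{v_j}+\frac{g_j}{v_{j+1}} .
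\]
By induction, $g_j\le w_{j+1}/v_{j+1}\le w_j/v_j$ for $1\le j<\tau$. Finally, $x_0-x_j=\sum_{r\le j}w_r\ge V_jw_j/v_j$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:cycle}]
(i) The first two claims follow from Fact~\ref{f:lyap} and \eqref{e:energy}. The third holds because $x_m$ lies between $0$ and $y_{m-1}$.

If $u=0$, all iterates vanish and there is nothing more to prove. In (ii) and (iii) we may therefore assume, after a reflection, that $u>0$.

(ii) Here $y_0,\dots,y_{m-1}\ge0$, so Lemma~\ref{l:mono} applies with $\tau=m$, and $\gamma:=\varphi'(x_m)\ge0$. By convexity,
\[
\varphi(u)-\varphi(x_m)\ge\gamma(u-x_m)\ge V_m\gamma^2\ge m^2\gamma^2/8 .
\]
The lemma also gives $g_{m-1}\ge\gamma$ and $w_{m-1}\ge v_{m-1}\gamma$. Since $m\ge3$,
\[
-P=\Big(1-\frac1{t_{m-1}}\Big)(t_{m-2}-1)\,w_{m-1}\,g_{m-1}
\ge\frac12\cdot\frac{m-2}{2}\cdot\frac m4\,\gamma^2\ge\frac{m^2}{48}\gamma^2 .
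\]

(iii) Let $\tau\le m-1$ be the first index with $y_\tau<0$. Since $y_1=x_1\ge0$, we have $\tau\ge2$ and $t_\tau\ge2$. Put $\omega:=x_\tau-y_\tau$, so that $0\le x_\tau<\omega$. Lemmas~\ref{l:mono} and~\ref{l:v} give
\begin{equation}\label{e:omega}
u-x_\tau\ge V_\tau w_\tau/v_\tau\ge(t_{\tau-1}-1)w_\tau=t_\tau\omega .
\end{equation}
Hence $x_\tau\le u/3$, and $\varphi(x_\tau)\le\varphi(u)/3$ by convexity. For $j\le\tau$ we have $\beta_j\le1-1/t_\tau$, so $1-\beta_j^2\ge(2t_\tau-1)/t_\tau^2\ge\tau/t_\tau^2$. Summing \eqref{e:energy}, and using the Cauchy--Schwarz inequality and \eqref{e:omega}, we obtain
\[
\varphi(u)-H_\tau\ge\frac{\tau}{2t_\tau^2}\sum_{j=1}^\tau w_j^2\ge\frac{(u-x_\tau)^2}{2t_\tau^2}\ge\frac{\omega^2}{2}=H_\tau-\varphi(x_\tau).
\]
Therefore $\varphi(x_m)\le H_\tau\le\frac12(\varphi(u)+\varphi(x_\tau))\le\frac23\varphi(u)$.

By \eqref{e:energy}, each of $w_1,\dots,w_\tau,\omega$ is at most $\sqrt{2\varphi(u)}$. These $\tau+1\le m$ numbers add up to $u-y_\tau>u$, so $u^2\le2m^2\varphi(u)$.

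(iv) The run crosses by (ii). By the definition of $z_{m-1}$,
\[
P=\varphi'(y_{m-1})(z_{m-1}-y_{m-1}).
\]
As $P>0$, both factors have sign $\sigma$. Thus $\zeta:=\sigma z_{m-1}>\abs{y_{m-1}}\ge\abs{x_m}$, and convexity gives
\[
P\le\varphi(z_{m-1})-\varphi(y_{m-1})\le\varphi(\sigma\zeta)-\varphi(x_m).
\]
Fact~\ref{f:lyap} gives $\zeta\le\abs u$. Since the run crosses, $y_0,\dots,y_{m-1}$ take both signs. They are convex combinations of $z_0,\dots,z_{m-1}$, so $\sigma z_r<0$ for some $r<m-1$. Also $\abs{y_j}\le\abs u$ implies $-\sigma g_j\le\abs{\varphi'(-\sigma\abs u)}$ for all $j$. By \eqref{e:z} and $t_j\le j+1$,
\[
\zeta=\sigma z_r-\sum_{j=r}^{m-2}t_j\,\sigma g_j\le\frac{m^2}{2}\big|\varphi'(-\sigma\abs u)\big| .\qedhere
\]
\end{proof}

\section{Many cycles in one coordinate}\label{a:tail}
\begin{proof}[Proof of Proposition~\ref{p:tail}]
By Proposition~\ref{p:cycle}(i), the sequences $(\abs{\xi_l})$ and $(\varphi(\xi_l))$ are nonincreasing. Hence so is $(a_l)$. Below, crossings and sides refer to the fixed coordinate.

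(i) If cycle $l$ crosses, the first inequality holds by definition. The second holds because $a_l\le\varphi(\xi_l)\le\frac23\varphi(\xi_{l-1})$. If it does not cross, both follow from Proposition~\ref{p:cycle}(ii), since $a_l\le m_l^2\varphi'(\xi_l)^2/48$.

(ii) It suffices to prove, for every $r$, that
\begin{equation}\label{e:tail}
\sum_{l\in\cC,\,l>r}b_l\le\min\big\{4h\,\varphi(\xi_r),\ 570\,h\,s\,\varphi'(\xi_r)^2\big\}.
\end{equation}
Indeed, the left-hand side is nonincreasing in $r$, so it is then also at most $570hs\varphi'(\xi_{r'})^2$ for each $r'\le r$.

After a reflection we may assume that $\xi_r\ge0$. Put $G:=\varphi'(\xi_r)\ge0$. Convexity and $\rho_i\le h$ give
\begin{equation}\label{e:slopes}
\varphi(\zeta)\le G\zeta,\qquad\varphi(-\zeta)\le h\varphi(\zeta)\le hG\zeta\qquad(0\le\zeta\le\xi_r).
\end{equation}
Let $\cC'$ be the set of crossing cycles $l\in\cC$ with $l>r$. Only these contribute to \eqref{e:tail}. For $l\in\cC'$ we have $\abs{\xi_{l-1}}\le\xi_r$ and $m_l<2m$. Proposition~\ref{p:cycle}(iii) and \eqref{e:slopes} yield $\xi_{l-1}^2\le8m^2\varphi(\xi_{l-1})\le8m^2hG\abs{\xi_{l-1}}$. Thus
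\begin{equation}\label{e:small}
\abs{\xi_{l-1}}\le8hm^2G,\qquad\varphi(\xi_{l-1})\le8h^2m^2G^2=384\,h^2sG^2\qquad(l\in\cC').
\end{equation}

We first sum the positive $P_l$. Fix $\sigma\in\{1,-1\}$, and consider the $l\in\cC'$ with side $\sigma$ and $P_l>0$. Let $\zeta_l$ be given by Proposition~\ref{p:cycle}(iv). Then $\zeta_l\le Z_\sigma$, where
\[
Z_1:=\min\{\xi_r,\,8hm^2G\},\qquad Z_{-1}:=\min\{\xi_r,\,2m^2G\}.
\]
For $\sigma=1$ this follows from \eqref{e:small}. For $\sigma=-1$ it follows from $0\le\varphi'(\abs{\xi_{l-1}})\le G$ and $m_l<2m$.

The intervals $[\abs{\xi_l},\zeta_l]\subseteq[\abs{\xi_l},\abs{\xi_{l-1}}]$ have disjoint interiors and lie in $[0,Z_\sigma]$. The function $\zeta\mapsto\varphi(\sigma\zeta)$ is nondecreasing there, and $P_l$ is at most its increment over $[\abs{\xi_l},\zeta_l]$. So these $P_l$ add up to at most $\varphi(\sigma Z_\sigma)$. Adding the two sides and using \eqref{e:slopes}, we get
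\begin{equation}\label{e:Psum}
\sum_{l\in\cC'}\max\{P_l,0\}\le\varphi(Z_1)+\varphi(-Z_{-1})\le\min\big\{2h\varphi(\xi_r),\ 10hm^2G^2\big\},
\end{equation}
and $10hm^2G^2=480hsG^2$.

Next we sum the $a_l$. Let $l$ be the $\nu$th element of $\cC'$. By Proposition~\ref{p:cycle}(iii), and by \eqref{e:small} for the first element,
\[
a_l\le\varphi(\xi_l)\le(2/3)^\nu\min\big\{\varphi(\xi_r),\ 384h^2sG^2\big\}.
\]
We also have $a_l\le sG^2$ by \eqref{e:ab}. Taking a geometric mean gives $a_l\le20(2/3)^{\nu/2}hsG^2$. Since $\sum_{\nu\ge1}(2/3)^\nu=2$ and $\sum_{\nu\ge1}(2/3)^{\nu/2}<4.5$,
\[
\sum_{l\in\cC'}a_l\le\min\big\{2\varphi(\xi_r),\ 90hsG^2\big\}.
\]
Adding this to \eqref{e:Psum} proves \eqref{e:tail}.

(iii) Fix $\sigma$, and list the crossing cycles $l\in\cC$ with $l>r$ and side $\sigma$ as $l_1<l_2<\cdots$. We claim that
\[
b_{l_{\nu+1}}\le\varphi(\xi_{l_\nu})\le(2/3)^\nu\varphi(\xi_r)\qquad(\nu\ge1).
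\]
The second inequality follows from Proposition~\ref{p:cycle}(iii). For the first, write $l=l_{\nu+1}$. If $P_l\le0$, then $b_l=a_l\le\varphi(\xi_l)\le\varphi(\xi_{l_\nu})$. If $P_l>0$, Proposition~\ref{p:cycle}(iv) gives
\[
b_l\le P_l+\varphi(\xi_l)\le\varphi(\sigma\zeta_l),\qquad 0\le\zeta_l\le\abs{\xi_{l-1}}\le\abs{\xi_{l_\nu}}.
\]
As $\xi_{l_\nu}=\sigma\abs{\xi_{l_\nu}}$, the claim follows.

After $l_1,\dots,l_K$ are removed, the remaining terms add up to at most $3(2/3)^K\varphi(\xi_r)$. Let $\mathcal D$ consist of the indices removed for the two values of $\sigma$.
\end{proof}

\section{The upper bounds}\label{a:main}
\begin{proof}[Proof of Theorem~\ref{t:multi}]
Let $p$ be the number of cycles completed by iteration $k$, so that $\cC$ has at least $N$ elements. We restore the coordinate index in $\xi_{i,l}$, $P_{i,l}$, $a_{i,l}$ and $b_{i,l}$, and put
\[
\delta_l:=f(u_l)-f^*,\qquad A_l:=\sum_{i=1}^na_{i,l},\qquad\Lambda:=72R^2/m^2 .
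\]
Both $(\delta_l)$ and $(A_l)$ are nonincreasing, and $H_k\le H_{k_p}=\delta_p$. It suffices to show that
\begin{equation}\label{e:goal}
\delta_p\le\frac{50\Lambda}{N}\exp\Big(-\frac{N}{12000h}\Big).
\end{equation}
We may assume that $\delta_p>0$.

\emph{Step 1: three inequalities.} For $l\in\cC$ we claim that
\begin{equation}\label{e:three}
A_l\le\sum_ib_{i,l},\qquad A_l\le2(\delta_{l-1}-\delta_l),\qquad\delta_l^2\le\Lambda A_l .
\end{equation}
Cycle $l$ ends with a restart, so $\sum_iP_{i,l}>0$ by \eqref{e:adm}. The first two inequalities now follow by summing Proposition~\ref{p:tail}(i) over $i$.

For the third, note that for each $i$ either $a_{i,l}=\varphi_i(\xi_{i,l})$, or $a_{i,l}=s\varphi_i'(\xi_{i,r})^2$ for some $r\le l$. In the latter case
\[
\varphi_i(\xi_{i,l})\le\varphi_i(\xi_{i,r})\le\abs{\varphi_i'(\xi_{i,r})}\,\abs{\xi_{i,r}}\le\abs{\xi_{i,0}}\sqrt{a_{i,l}/s}.
\]
By the Cauchy--Schwarz inequality, $\delta_l\le A_l+R\sqrt{A_l/s}$. Since $\norm{u_{l-1}-x^*}\le R$, applying \eqref{e:classical} to cycle $l$ gives $A_l\le\delta_l\le2R^2/m^2=R^2/(24s)$. Hence $\delta_l\le(1+24^{-1/2})R\sqrt{A_l/s}$. As $48(1+24^{-1/2})^2<72$, this proves \eqref{e:three}.

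\emph{Step 2: a first decay estimate.} For $l\in\cC$, \eqref{e:three} gives $\delta_{l-1}\ge\delta_l+\delta_l^2/(2\Lambda)$. Since $\delta_l\le\Lambda$,
\[
\frac1{\delta_l}-\frac1{\delta_{l-1}}\ge\frac1{2\Lambda+\delta_l}\ge\frac1{3\Lambda}.
\]
Therefore
\begin{equation}\label{e:harm}
\delta_l\le3\Lambda/\nu\qquad\text{if $l$ is the $\nu$th element of $\cC$.}
\end{equation}
This implies \eqref{e:goal} when $N<5h$.

\emph{Step 3: exponential decay.} Let $N\ge5h$, and put $K:=\lfloor N/(5h)\rfloor$ and $B:=hK$. Then $N/10\le B\le N/5$. Let $r$ be the $B$th element of $\cC$. At least $4B$ elements of $\cC$ exceed $r$, and $\delta_r\le3\Lambda/B$ by \eqref{e:harm}.

At most $h$ coordinates have $\rho_i>h$. For each of them, remove the set $\mathcal D$ given by Proposition~\ref{p:tail}(iii). This removes at most $2hK=2B$ indices, so we can choose elements $l_1<\dots<l_{2B}$ of $\cC$ that exceed $r$ and were not removed. Put
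\[
Q_j:=\sum_{\nu=j}^{2B}A_{l_\nu},\qquad\eta:=6(2/3)^K\delta_r .
\]
We apply the first inequality in \eqref{e:three}, followed by Proposition~\ref{p:tail}(ii) for the coordinates with $\rho_i\le h$ and Proposition~\ref{p:tail}(iii) for the others. For $1\le j<2B$ this gives
\[
Q_{j+1}\le\sum_i\sum_{\nu>j}b_{i,l_\nu}\le570hA_{l_j}+\eta=570h(Q_j-Q_{j+1})+\eta .
\]
Equivalently,
\[
Q_{j+1}-\eta\le\theta(Q_j-\eta),\qquad\text{where }\ \theta:=\frac{570h}{570h+1}\le\exp\Big(-\frac1{571h}\Big).
\]
The second inequality in \eqref{e:three} gives $Q_1\le2\delta_r$. Since $(A_l)$ is nonincreasing,
\[
BA_{l_{2B}}\le Q_{B+1}\le\eta+2\theta^B\delta_r\le8\delta_r\exp(-K/571)\le\frac{24\Lambda}{B}\exp(-K/571).
\]
The third inequality in \eqref{e:three} now yields $\delta_p\le\delta_{l_{2B}}\le(5\Lambda/B)\exp(-K/1142)$. As $B\ge N/10$ and $K\ge N/(10h)$, we obtain \eqref{e:goal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
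We may assume that $H_k>0$. Put
\[
M:=R/\sqrt{H_k},\qquad D:=12000h,\qquad\mu:=60M/\sqrt D .
\]
Let $p$ be the number of cycles completed by iteration $k$. For $m\in\{1,2,4,\dots\}$, let $N_m$ be the number of these cycles with length in $[m,2m)$. By Theorem~\ref{t:multi}, $\lambda:=N_m/D$ satisfies $\lambda\exp(\lambda)\le(\mu/m)^2$. Since $\exp(\lambda)\ge\max\{1,\lambda^2\}$ for $\lambda\ge0$,
\[
N_m\le D\min\big\{(\mu/m)^2,\ (\mu/m)^{2/3}\big\}.
\]
Summing separately over $m\ge\mu$ and $m<\mu$ gives
\[
k_p\le\sum_m2mN_m\le2D\mu\sum_m\min\Big\{\frac\mu m,\Big(\frac m\mu\Big)^{1/3}\Big\}
\le2D\mu\Big(2+\frac1{1-2^{-1/3}}\Big)\le14D\mu=840\sqrt D\,M .
\]
Applying \eqref{e:classical} to the run that starts at $u_p$ gives $k-k_p+1\le\sqrt{10}\,M$. Altogether $k+1\le841\sqrt D\,M$, that is,
\[
H_k\le\frac{841^2\cdot12000\,hR^2}{(k+1)^2}\le\frac{10^{10}\,hR^2}{(k+1)^2}.\qedhere
\]
\end{proof}

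\section{The lower bound}\label{a:lower}
Huber functions are standard worst-case examples \cite{DT}, and asymmetric ones appear in \cite{HL,TFZH}. We use several copies of an asymmetric Huber function and stagger their starting points, so that each copy causes one restart.

\begin{proof}[Proof of Theorem~\ref{t:lower}]
Put
\[
W:=\max\{1,h-1\},\qquad d:=\lceil h/2\rceil,\qquad m:=\lceil32k/d\rceil .
\]
Then $d-1\le W/2$. Since $k\ge h^2\ge d$, we have $m\le33k/d$, and Lemma~\ref{l:v} gives
\begin{equation}\label{e:vm}
v_m>m/4\ge8h\ge2(W+1).
\end{equation}
If $h\ge2$, the minimality in \eqref{e:h} shows that at least $h$ of the $\bar\rho_i$ exceed $h-1$. So for every $h$ we may relabel the coordinates to have $\bar\rho_1,\dots,\bar\rho_d\ge W$.

Define $\varphi$ by $\varphi(0)=0$ and $\varphi'(\xi)=\max\{-W,\min\{\xi,1\}\}$. Writing $x^{(i)}$ for the $i$th coordinate of $x$, let
\[
f(x):=\sum_{i\le d}\varphi(x^{(i)})+\tfrac12\sum_{i>d}(x^{(i)})^2,\qquad
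x_0^{(i)}:=\begin{cases}iV_m-1-W,&i\le d,\\0,&i>d.\end{cases}
\]
This function is convex and $1$-smooth, with unique minimizer $x^*=0$. For $\xi\ge0$ we have $\varphi'(\xi)\le\abs{\varphi'(-\xi)}\le W\varphi'(\xi)$, so $\rho_i\le\bar\rho_i$ for all $i$.

We claim that the first $d$ cycles have length $m$, and that for $0\le l\le d$,
\[
u_l^{(i)}=(i-l)V_m-1-W\quad\text{if }l<i\le d,\qquad u_l^{(i)}=0\quad\text{otherwise.}
\]
This holds for $l=0$. Assume it for $l-1$, and number the steps of cycle $l$ from $0$. A coordinate that starts at $0$ stays there. A coordinate that starts at $u$, and has met only the slope $1$ before step $j$, has the values
\[
x_j=u-V_j,\qquad y_j=u-V_{j+1}+1 .
\]
For coordinate $l$ this gives $y_j\ge v_m-W\ge1$ when $j\le m-2$. For a coordinate $i$ with $l<i\le d$ it gives $y_j\ge V_m-W\ge1$ when $j\le m-1$. Hence at each step $j\le m-2$, every moving coordinate contributes $-v_{j+1}$ to the gradient test, and there is no restart.

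At step $m-1$, coordinate $l$ has $x_{m-1}=v_m-1-W$ and $y_{m-1}=-W$, so $x_m=0$. By \eqref{e:vm}, the inner product in the gradient test is
\[
W(v_m-1-W)-(d-l)v_m>\big(\tfrac W2-(d-1)\big)v_m\ge0 .
\]
The algorithm restarts, and the claim follows.

Since $k\le dm$, the first $k$ steps belong to these cycles. Each of them moves each coordinate by at most $\max_{j\le m}v_j\le m$, and
\[
km\le dm^2/32\le dV_m/4 .
\]
We also have $\varphi(\xi)\ge\xi-\frac12$ for all $\xi$, and $V_m\ge v_m+1\ge2W+3$. Therefore
\[
f(x_k)\ge\sum_{i=1}^d\Big(iV_m-W-\frac32-\frac{dV_m}{4}\Big)
=d\Big(\frac{dV_m}{4}+\frac{V_m}{2}-W-\frac32\Big)\ge\frac{d^2V_m}{4}.
\]
Finally $R^2\le d^3V_m^2$, so
\[
\frac{f(x_k)-f^*}{R^2}\ge\frac1{4dV_m}\ge\frac1{4dm^2}\ge\frac{d}{4\cdot33^2k^2}\ge\frac{h}{8712\,k^2}.\qedhere
\]
\end{proof}

\section{Composite problems}\label{a:fista}
\begin{proof}[Proof of Corollary~\ref{c:fista}]
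Choose coordinates in which $x^*=0$ and $(e_i)$ is the standard basis. Then $T$ acts coordinatewise through the maps $T_i=\prox_{g_i}\circ(\Id-f_i')$. Each $T_i$ is nondecreasing and $1$-Lipschitz, being a composition of two such maps, and $T_i(0)=0$. Hence
\[
\psi_i(\xi):=\int_0^\xi\big(\eta-T_i(\eta)\big)\,d\eta
\]
is convex and $1$-smooth, with $\psi_i(0)=0=\min\psi_i$. It is even if $f_i$ and $g_i$ are even. The separable function $\Psi(x):=\sum_i\psi_i(x^{(i)})$ satisfies $T=\Id-\nabla\Psi$. So the iterates are those of Algorithm~1, with the gradient test, applied to $\Psi$.

We claim that $F(T(y))-F(0)\le\Psi(y)$ for all $y$. Put $F_i:=f_i+g_i$ and let $0\le\eta'\le\eta$. The optimality condition for the proximal map gives
\[
\psi_i'(\eta)+f_i'(T_i(\eta))-f_i'(\eta)\in\partial F_i(T_i(\eta)).
\]
This subgradient is at most $\psi_i'(\eta)$, because $T_i(\eta)\le\eta$. Consequently
\[
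F_i(T_i(\eta))-F_i(T_i(\eta'))\le\psi_i'(\eta)\big(T_i(\eta)-T_i(\eta')\big)\le\psi_i'(\eta)(\eta-\eta').
\]
Summing over a partition of $[0,\xi]$ and refining it gives $F_i(T_i(\xi))-F_i(0)\le\psi_i(\xi)$ for $\xi\ge0$. The case $\xi\le0$ follows by reflection, and the claim follows by summing over $i$.

By smoothness and $\frac12\norm{\nabla\Psi(x)}^2\le\Psi(x)$,
\[
\Psi(y)\le\Psi(x)+\scal{\nabla\Psi(x)}{y-x}+\tfrac12\norm{y-x}^2\le2\Psi(x)+\norm{y-x}^2 .
\]
Thus $F(x_k)-F(0)\le\Psi(y_{k-1})\le2H_{k-1}$, where $H_{k-1}$ is formed with $\Psi$. It remains to apply Theorem~\ref{t:main} to $\Psi$.
\end{proof}

\section{The exact bound in one variable}\label{a:1d}
\begin{proof}[Proof of Theorem~\ref{t:1d}]
For $t_k=(k+2)/2$ we have $\beta_j=(j-1)/(j+2)$. By induction,
\[
v_j=\frac{j+2}{4}\quad(j\ge2),\qquad V_j=\frac{j^2+5j+2}{8}\quad(j\ge1),\qquad\kappa_j=\frac1{4V_j+2}\quad(j\ge0).
\]
Consider one cycle, completed or not, and number its steps from $0$. Let $d$ be the distance from its starting point to $S$. If $d=0$, the iterates are constant and no restart occurs. Otherwise we may assume that $f^*=0$, $\max S=0$ and $x_0=d$. We use the notation of Appendix~\ref{a:cycle} with $\varphi=f$.

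Let $\tau\in\{2,3,\dots\}\cup\{\infty\}$ be the first index with $g_\tau<0$. At a step $j<\tau$ the inner product in the test is $-g_jw_{j+1}\le0$, so there is no restart. If $\tau<\infty$, then $\alpha:=\min S$ exists and $y_\tau<\alpha\le y_{\tau-1}$. Since $T$ is nondecreasing and fixes $\alpha$,
\begin{equation}\label{e:jump}
y_\tau\le x_{\tau+1}\le\alpha\le x_\tau .
\end{equation}
If $x_{\tau+1}=x_\tau$, all later iterates equal $\alpha$ and no restart occurs. Otherwise the test is satisfied at step $\tau$, and the cycle has length $m=\tau+1$.

\emph{The error within the cycle.} Let $j\le\tau$. Either $x_j\in S$ or $x_j>0$. In the second case put $\gamma:=f'(x_j)>0$. Lemma~\ref{l:mono} gives $x_j\le d-V_j\gamma$, which is trivial for $j=0$. Smoothness and convexity give $f(0)\ge f(x_j)-\gamma x_j+\gamma^2/2$. Hence
\begin{equation}\label{e:within}
f(x_j)\le\gamma d-\big(V_j+\tfrac12\big)\gamma^2\le\frac{d^2}{4V_j+2}=\kappa_jd^2 .
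\end{equation}

\emph{The distance at a restart.} We show by induction that $w_j\le v_jd/V_j$ for $1\le j\le\tau$. If $g_{j-1}>0$, as is the case for $j=1$, then $x_j\ge0$ and the bound follows from Lemma~\ref{l:mono}. If $g_{j-1}=0$, then
\[
w_j=\beta_{j-1}w_{j-1}\le\frac{(v_j-1)d}{V_{j-1}}\le\frac{v_jd}{V_j},
\]
where the last step uses $v_j(v_j-1)=(j^2-4)/16\le V_{j-1}$. If the cycle is completed, with length $m=\tau+1$, then \eqref{e:jump} gives
\begin{equation}\label{e:shrink}
\dist(x_m,S)\le x_\tau-y_\tau=\beta_\tau w_\tau\le\frac{(v_m-1)d}{V_{m-1}}=\frac{2(m-2)\,d}{m^2+3m-2}\le\frac{2d}{m+5}.
\end{equation}

Applying \eqref{e:shrink} to the $p$ completed cycles, and \eqref{e:within} to the current one, proves the first inequality in \eqref{e:1d}. The second follows by repeated use of
\[
\Big(\frac2{m+5}\Big)^2\kappa_j\le\kappa_{m+j}.
\]
For $j=0$ this says $(m+2)(m+3)\le(m+5)^2$. For $j\ge1$ it follows from $(m+5)(j+2)/2\ge m+j+3$.

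\emph{Attainment.} We use the usual Huber example for AGD without restarts. Put $\gamma:=R/(2V_k+1)$, define $f$ by $f(0)=0$ and $f'(x)=\max\{-\gamma,\min\{x,\gamma\}\}$, and let $x_0=R$. By induction, for $j<k$ we have $y_j\ge\gamma$, there is no restart at step $j$, and $x_{j+1}=R-V_{j+1}\gamma$. Thus $x_k=(V_k+1)\gamma$ and
\[
f(x_k)=\gamma x_k-\tfrac12\gamma^2=\frac{R^2}{4V_k+2}=\kappa_kR^2 .\qedhere
\]
\end{proof}

\end{document}
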